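# Feedforward Prediction Without Smoothing: Exact Equilibrium Tracking Characterizes Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth contracting system with a moving parameter tracks its equilibrium exactly once a feedforward prediction term is added, whichever norm certifies contraction. The vector fields of constrained and composite optimization are not smooth, and their prediction term is discontinuous. In this article, we determine when exact tracking survives. In every norm, at least one Filippov solution tracks at the full contraction rate. In a Euclidean norm all of them do, provided the field obeys a chain rule, as piecewise smooth and semialgebraic fields do. In dimension at least three, every other norm admits a piecewise affine contracting field and a periodic parameter for which arbitrarily small measurement errors destroy tracking. For piecewise smooth fields and Euclidean norms we also prove two bounds of optimal order. Measurement errors of size $\varepsilon$ cost $O(\sqrt\varepsilon)$, and forward Euler with step $h$ costs $O(h)$, however often the active piece changes.

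## I. Introduction

*Problem description and motivation:* Let $\dot x=F(x,\theta)$ be contracting with rate $c$ in some norm, with equilibrium $x^\star(\theta)$. When the parameter moves, trajectories lag behind $x^\star(\theta(t))$. Davydov, Centorrino, Gokhale, Russo, and Bullo [1] remove the lag with the dynamics

$$\dot x=F(x,\theta)+K(x,\theta)\dot\theta,\qquad K:=-(D_xF)^{-1}D_\theta F. \tag{1}$$

If $F$ is $C^1$, the residual $r=F(x,\theta)$ obeys $\dot r=(D_xF)\,r$ and decays at rate $c$. This argument works in every norm.

The forward-backward and proximal augmented Lagrangian fields of [1] are generally not differentiable. In their robotic experiment, the authors therefore replace a projection with a smooth saturation, which displaces the equilibrium. Yet $K$ exists almost everywhere and is often simple: for box constraints it is a Newton step on the unsaturated coordinates. *Does (1) still track exactly if nothing is smoothed?*

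The difficulty is that trajectories can slide along the kinks of $F$. For example, take $F=-x-\max\{x,0\}+\theta$ with $\dot\theta=1$. While $-1<\theta<-1/2$, the field (1) points toward $x=0$ from both sides. Smoothing $F$ averages its Jacobians, which preserves contraction in every norm. Sliding averages their *inverses*, and the effect of this operation depends on the norm.

*Literature review:* Continuous-time prediction is analyzed for smooth data in [1], [2], [3]. Inequality constraints are handled there by barriers or smoothing. In discrete time, the predictors of [4], [5] solve a constrained subproblem exactly or approximately at each step. The method of [6] uses generalized Jacobians, with a Newton corrector and a local analysis. Extrapolation [7] gives high-order accuracy when the optimal trajectory has bounded higher derivatives, which typically fails when the active set changes.

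The closest result is the nonsmooth implicit function theorem of Bolte, Le, Pauwels, and Silveti-Falls [8], which builds on the chain rule of [9], [10]. It implies that the equilibrium curve is *one* solution of (1). It does not control the other solutions, even those starting on that curve.

We use three classical ideas. Matrices satisfying a common strict Lyapunov inequality are closed under inversion and averaging [11]. Convexified solutions describe the effect of small measurement errors [12]. Finally, norm-one projections characterize Euclidean spaces [13], [14]. To our knowledge, this last fact has not been connected with equilibrium tracking.

*Contributions:* First, Theorem 2 shows that, for every locally Lipschitz contracting field and every norm, some solution of (1) tracks at rate $c$.

Second, Theorems 3 and 5 determine when all solutions track. For Lipschitz fields with a chain rule, this is guaranteed exactly when the norm is Euclidean or the dimension is at most two.

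Third, Theorem 7 gives the optimal orders of the errors caused by measurement noise and by forward Euler. It needs no transversality, strict complementarity, or bound on the number of switches. A stepwise estimate cannot give this result, since a switch may cost $O(h)$ and there may be $1/h$ switches per unit time.

Finally, Section V applies these results to the optimization dynamics of [1]. Section VI gives an explicit $\ell_\infty$-contracting field for which forward Euler fails without any noise.

## II. Notation and Preliminaries

*a) Notation:* We write $\|\cdot\|$ for a norm on $\mathbb R^n$ and its induced matrix norm, and $\mu$ for its logarithmic norm. A norm is *Euclidean* if it comes from an inner product $\langle\cdot,\cdot\rangle$. This includes all weighted $\ell_2$ norms. We fix any norm on $\mathbb R^d$ and, for $z=(x,\theta)$, set $\|z\|=\|x\|+\|\theta\|$. The convex hull is denoted by $\operatorname{co}$.

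*b) Contraction theory:* Our standing assumption is the following.

**(A1)** The map $F:\mathbb R^n\times\mathbb R^d\to\mathbb R^n$ is locally Lipschitz, and $\mu(D_xF)\le-c<0$ wherever $D_xF$ exists.

We use these standard consequences [15]. Each $F(\cdot,\theta)$ is a bijection with $1/c$-Lipschitz inverse. For constant $\theta$, the quantity $e^{ct}\|F(x(t),\theta)\|$ is nonincreasing along $\dot x=F(x,\theta)$. Also, $\mu(J)\le-c$ implies $\|J^{-1}\|\le1/c$.

Along a curve we write $r(t):=F(x(t),\theta(t))$. It suffices to estimate $r$, because

$$\|x(t)-x^\star(\theta(t))\|\le\|r(t)\|/c. \tag{2}$$

*c) Nonsmooth analysis:* Let $\partial_BF(z)$ be the set of limits $[J\ B]$ of $[D_xF\ D_\theta F]$ along differentiability points tending to $z$. We consider two regularity assumptions.

**(A2)** For every absolutely continuous curve $z(\cdot)$ and a.e. $t$, we have $\frac{d}{dt}F(z(t))=A\dot z(t)$ for all $A\in\partial_BF(z(t))$.

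**(A3)** $F$ is a continuous selection of $C^2$ maps $F_1,\dots,F_N$. Each $F_j$ satisfies (A1) and has bounded first and second derivatives.

Every locally Lipschitz map that is semialgebraic, or definable in an o-minimal structure, satisfies (A2) [9], [10].

For a continuous selection of finitely many $C^1$ maps, call $j$ *active* at $z$ if $F_j(z)=F(z)$. Each element of $\partial_BF(z)$ is the Jacobian of an active piece [16]. Such selections also satisfy (A2), because two absolutely continuous functions have equal derivatives a.e. on the set where they coincide.

## III. Equilibrium Tracking for Nonsmooth Contracting Dynamics

Throughout, $\theta:[0,\infty)\to\mathbb R^d$ is continuously differentiable. We convexify the gain in (1) by setting

$$\mathcal K(z):=\operatorname{co}\{-J^{-1}B:\ [J\ B]\in\partial_BF(z)\}.$$

This map is upper semicontinuous, with nonempty compact convex values. It equals $\{K\}$ when $F$ is $C^1$.

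**Definition 1 (Solutions).** A locally absolutely continuous curve $x(\cdot)$ is an *$\varepsilon$-perturbed solution* of (1) if

$$\dot x(t)\in F(\hat z(t))+\mathcal K(\hat z(t))\,\dot\theta(t)\quad\text{for a.e. }t, \tag{3}$$

where $\hat z$ is measurable and $\|\hat z(t)-(x(t),\theta(t))\|\le\varepsilon$. For $\varepsilon=0$, we call it a *Filippov solution*.

**Theorem 2 (Existence of a tracking solution).** *Suppose (A1) holds in any norm. From every initial state there is a Filippov solution with $\|r(t)\|\le e^{-ct}\|r(0)\|$ for all $t\ge0$.*

*Proof.* Define $G(y,\theta)$ by $F(G(y,\theta),\theta)=y$. The map $(x,\theta)\mapsto(F(x,\theta),\theta)$ is a locally bi-Lipschitz homeomorphism. Hence $G$ is differentiable at $(F(z),\theta)$ exactly when $F$ is differentiable at $z$, and then $D_\theta G=K(z)$. The mean value theorem [17, Prop. 2.6.5] gives

$$G(y,\theta')-G(y,\theta)\in\operatorname{co}\Big(\bigcup_{\vartheta\in[\theta,\theta']}\mathcal K\big(G(y,\vartheta),\vartheta\big)\Big)(\theta'-\theta). \tag{4}$$

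Fix $h>0$ and put $\theta_k=\theta(kh)$. Given $x_k$, follow $\dot x=F(x,\theta_k)$ for time $h$ to reach a point $\tilde x_k$. Then set

$$x_{k+1}=G\big(F(\tilde x_k,\theta_k),\theta_{k+1}\big).$$

The first move multiplies the norm of the residual by at most $e^{-ch}$, and the second preserves the residual. Thus $\|F(x_k,\theta_k)\|\le e^{-ckh}\|r(0)\|$. By (2), the iterates are bounded on bounded time intervals, uniformly in $h$.

By (4), on such intervals,

$$\frac{x_{k+1}-x_k}{h}=F(x_k,\theta_k)+M_k\dot\theta(kh)+o(1)$$

uniformly as $h\to0$. Here $M_k$ is a convex combination of values of $\mathcal K$ at points within $O(h)$ of $(x_k,\theta_k)$. The linear interpolants are locally equi-Lipschitz, so a subsequence converges locally uniformly. By the closure theorem for upper semicontinuous convex-valued inclusions [18, §7], the limit is a Filippov solution. It inherits the residual bound. ∎

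An implementation of (1) does not choose which solution it approximates. We therefore need a statement about all of them.

**Theorem 3 (Exact tracking by all solutions).** *Suppose (A1) and (A2) hold, and let $x(\cdot)$ be any Filippov solution.*

*(i) If the norm is Euclidean, then $\|r(t)\|\le e^{-ct}\|r(0)\|$.*

*(ii) If $n=2$, the norm is arbitrary, and $F$ is $\ell$-Lipschitz in $x$, then $\|r(t)\|\le e^{-c^3t/\ell^2}\|r(0)\|$.*

*Proof.* Fix a time at which both (3) and the chain rule hold. There are convex weights $\alpha_i$ and matrices $[J_i\ B_i]\in\partial_BF(z)$ with $\dot x=r-\sum_i\alpha_iJ_i^{-1}B_i\dot\theta$. Put $y_i:=\dot x+J_i^{-1}B_i\dot\theta$. By (A2),

$$J_iy_i=\dot r\ \text{ for every }i,\qquad\sum_i\alpha_iy_i=r. \tag{5}$$

For item (i), contraction and convexity of the squared norm give

$$\langle\dot r,r\rangle=\sum_i\alpha_i\langle J_iy_i,y_i\rangle\le-c\sum_i\alpha_i\|y_i\|^2\le-c\|r\|^2. \tag{6}$$

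For item (ii), every matrix in $\operatorname{co}\{J_i\}$ is Hurwitz with eigenvalue moduli in $[c,\ell]$. Its determinant therefore lies in $[c^2,\ell^2]$. Set

$$\beta=\sum_i\frac{\alpha_i}{\det J_i},\qquad\bar J=\frac1\beta\sum_i\frac{\alpha_i}{\det J_i}J_i\in\operatorname{co}\{J_i\}.$$

The adjugate is linear on $2\times2$ matrices, so (5) yields $r=\beta\operatorname{adj}(\bar J)\dot r$. Thus $\dot r=(\beta\det\bar J)^{-1}\bar Jr$, with $\mu(\bar J)\le-c$ and $\beta\det\bar J\le\ell^2/c^2$.

Both items now follow from Grönwall's inequality. ∎

**Remark 4.** Assumption (A2) cannot be omitted. Let $E\subset\mathbb R$ be a measurable set such that both $E$ and its complement meet every interval in positive measure. Take $F=-x+\int_0^\theta(2\cdot\mathbf 1_E-1)$ and $\theta(t)=t$. Then $\mathcal K\equiv[-1,1]$. The solutions of $\dot x=F+1$ and $\dot x=F-1$ are Filippov solutions whose difference tends to $2$, so they cannot both track. △

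We next show that Theorem 3 covers every norm for which such a result is possible.

**Theorem 5 (Failure in every non-Euclidean norm).** *Let $n\ge3$, let $\|\cdot\|$ be a non-Euclidean norm on $\mathbb R^n$, and let $\theta(t)=(\cos t,\sin t)$. There is a continuous piecewise affine field $F$, with finitely many pieces and satisfying (A1), such that:*

*(i) the curve $x\equiv0$ is a Filippov solution, while $\limsup_{t\to\infty}\|x^\star(\theta(t))\|\ge1/2$;*

*(ii) for every $\varepsilon>0$ and every initial state, some $\varepsilon$-perturbed solution satisfies $\limsup_{t\to\infty}\|x(t)-x^\star(\theta(t))\|\ge1/4$. Only the measurement of $x$ is perturbed.*

*Proof.* Lemma 9 in the Appendix provides a unit vector $w$ and vectors $y_1,\dots,y_m$ such that $\|y_i+w\|<\|y_i\|$ and $\operatorname{co}\{y_i\}$ contains the ball of radius $2$ about $0$. Choose linear functionals $\varphi_i$ of dual norm one with $\varphi_i(y_i)=\|y_i\|$, and set

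$$p_i=\frac{y_i+w}{\|y_i\|},\qquad J_i=-I+p_i\varphi_i,\qquad q=\max_i\|p_i\|<1.$$

Then $J_iy_i=w$. We construct a contracting field that has all these Jacobians arbitrarily close to the origin.

Since $\dim\ker\varphi_i\ge2$, we can choose distinct unit vectors $\zeta_i\in\ker\varphi_i$. Surround them by pairwise disjoint open polyhedral cones $C_i$. Write $C_i=\{\chi_i>0\}$, where $\chi_i$ is the positive part of a minimum of finitely many linear functionals of dual norm one. Define

$$\psi_i=\max\{-\chi_i,\min\{\varphi_i,\chi_i\}\},\qquad T=\sum_ip_i\psi_i,$$

$$F(x,\theta)=-x+T(x)+(|\theta_1|-|\theta_2|)\,w.$$

Each $\psi_i$ is piecewise linear and $1$-Lipschitz, and vanishes outside $C_i$. The cones are disjoint, so $\|DT\|\le q$ a.e. Hence $T$ is $q$-Lipschitz and (A1) holds with $c=1-q$.

Near the open ray through $\zeta_i$ we have $|\varphi_i|<\chi_i$, so $-x+T(x)=J_ix$ there. Put $s(t)=|\cos t|-|\sin t|$. On this ray the prediction term is $-J_i^{-1}w\,\dot s=-\dot s\,y_i$. Moreover, for a.e. $t$,

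$$|\dot s|=|\cos t|+|\sin t|\ge1\ge|s|.$$

For item (i), the right side of (3) at $\hat z=(0,\theta(t))$ contains $sw-\dot s\operatorname{co}\{y_i\}$. This set contains $0$, because $\|(s/\dot s)w\|\le1$. On the other hand, $x^\star-T(x^\star)=sw$ implies $\|x^\star\|\ge|s|/2$, and $|s|=1$ periodically.

For item (ii), let $\eta=\min\{\varepsilon/3,1/8\}$. First follow the solution of Theorem 2. Since $x^\star=0$ at every zero of $s$, there is a time $t_0$ with $\|x(t_0)\|\le\eta$. From then on, use the measurement $\hat x(t)=\eta\zeta_{i(t)}$, with $i(t)$ to be chosen. The resulting velocity is $u_{i(t)}(t)$, where

$$u_i(t)=-\eta\zeta_i+s(t)w-\dot s(t)y_i.$$

For each functional $\lambda$ of dual norm one, some $i$ satisfies $\lambda(\dot s\,y_i)\ge2$, and hence $\lambda(u_i)<0$. Therefore $0\in\operatorname{co}\{u_i(t)\}$ for a.e. $t$.

A bounded measurable finite-set-valued map has the same integral as its convex hull [19]. Thus every bounded interval admits a measurable choice of $i(\cdot)$ with $\int u_{i(t)}(t)\,dt=0$. Make this choice on consecutive intervals that are short enough to keep $\|x(t)-x(t_0)\|\le\eta$. Then $\|x\|\le2\eta$ and $\|\hat x-x\|\le3\eta\le\varepsilon$ for all $t\ge t_0$. Whenever $|s|=1$, the tracking error is at least $1/2-2\eta\ge1/4$. ∎

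Every norm on $\mathbb R$ is Euclidean, so Theorems 3 and 5 give a complete classification.

**Corollary 6 (Norms that guarantee exact tracking).** *For a norm on $\mathbb R^n$, the following are equivalent:*

*(i) the norm is Euclidean, or $n\le2$;*

*(ii) for every Lipschitz field satisfying (A1) and (A2) and every $C^1$ parameter curve, the tracking error of every Filippov solution tends to zero;*

*(iii) the same holds for every piecewise affine field satisfying (A1) and every smooth periodic parameter curve.*

## IV. Measurement Errors and Discretization

With $t_k=kh$, the forward Euler scheme for (1) is

$$x_{k+1}\in x_k+hF(x_k,\theta(t_k))+h\,\mathcal K(x_k,\theta(t_k))\,\dot\theta(t_k). \tag{7}$$

A step needs one evaluation of $F$ and of a Jacobian, and one linear solve. We let $x(\cdot)$ denote the linear interpolant of the iterates.

**Theorem 7 (Error bounds of optimal order).** *Suppose (A3) holds in a Euclidean norm. Fix $V>0$ and $c'\in(0,c)$. There are $C,\varepsilon_0,h_0>0$ such that, for every $C^2$ curve with $\|\dot\theta\|,\|\ddot\theta\|\le V$ and every initial state with $\|r(0)\|\le V$:*

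*(i) every $\varepsilon$-perturbed solution with $0<\varepsilon\le\varepsilon_0$ satisfies*

$$\|r(t)\|\le C\big(e^{-c't}\|r(0)\|+\sqrt\varepsilon\big)\quad\text{for all }t\ge0;$$

*(ii) every solution of (7) with $h\le h_0$ satisfies*

$$\|r(t)\|\le C\big(e^{-c't}\|r(0)\|+h\big)\quad\text{for all }t\ge0.$$

*Neither $\sqrt\varepsilon$ nor $h$ can be replaced by a quantity of smaller order.*

*Proof.* Fix $c_1\in(c',c)$. The constants in $C$ and $O(\cdot)$ depend only on the $F_j$, $V$, $c'$, and $c_1$.

In both cases, $x$ follows the contracting dynamics or its Euler map, with a bounded additive input. For small $h$, that map has Lipschitz constant at most $1-ch/2$. The equilibrium moves with bounded speed. Hence $x-x^\star$, $r$, and $\dot x$ are bounded by $C$.

Let $K_j=-(D_xF_j)^{-1}D_\theta F_j$, and put

$$f_j(t)=F_j(z(t)),\qquad v_j(t)=K_j(z(t))\,\dot\theta(t).$$

The functions $r$, $f_j$, and $v_j$ are $C$-Lipschitz, and

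$$\dot f_j=D_xF_j(z)\,(\dot x-v_j). \tag{8}$$

*Step 1: one time window.* Let $\tau$ be small, with $\tau\ge\varepsilon$ in case (i) and $\tau\ge h$ in case (ii). Define

$$W_m=[m\tau,(m+1)\tau],\qquad R_m=\|r(m\tau)\|,\qquad L_m=\operatorname{diam}r(W_m).$$

There are measurable convex weights $\alpha_j(t)$ such that

$$\dot x=r+\sum_j\alpha_jv_j+O(\tau).$$

Here $\alpha_j(t)>0$ only if $j$ is active at $\hat z(t)$ in case (i), or at the last sampling instant in case (ii). Let $\delta_m$ bound $\|r(t)-f_j(t)\|$ for a.e. $t\in W_m$ and all $j$ with $\alpha_j(t)>0$.

Freeze the data at $a=m\tau$. That is, set $\rho=r(a)$, $J_j=D_xF_j(z(a))$, and

$$g_j(t)=x(a)-J_j^{-1}f_j(a)+(t-a)v_j(a),$$

$$\xi(t)=x(a)+\int_a^t\Big(\rho+\sum_j\alpha_j(s)v_j(a)\Big)ds.$$

The function $f_j-J_j(\xi-g_j)$ vanishes at $a$, and by (8) its derivative on $W_m$ is $O(\tau)$. Lemma 10 therefore applies with tolerance $\sigma=\delta_m+C\tau^2$. With $\Delta=r(a+\tau)-\rho$, it gives

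$$L_m\le C(\tau R_m+\delta_m+\tau^2),\qquad\langle\rho,\Delta\rangle\le-c_1\tau R_m^2+C\sigma R_m. \tag{9}$$

Expand $\|\rho+\Delta\|^2$ and use $\|\Delta\|\le L_m$ and $\tau^2R_m^2\le C\sigma R_m$. This gives $R_{m+1}^2\le(1-2c_1\tau)R_m^2+C\sigma R_m+C\sigma^2$. For $c_1\tau\le1/2$, it follows that

$$R_{m+1}\le(1-c_1\tau)R_m+C(\delta_m+\tau^2). \tag{10}$$

*Step 2: item (i).* Here we may take $\delta_m=C\varepsilon$. Choose $\tau=\sqrt\varepsilon$. Then (10) gives $R_m\le e^{-c_1m\tau}R_0+C\tau$. Since $r$ is $C$-Lipschitz, item (i) follows.

*Step 3: the defect of an Euler step.* Let $\tau=Qh$, where the integer $Q$ will be fixed in Step 5. The constants $C$ below do not depend on $Q$. Define

$$\eta_m=\max\{\|v_i(t)-v_j(t)\|:\ t\in W_m,\ i\text{ and }j\text{ both active at }z(t)\}.$$

The closed sets on which the individual pieces are active cover the interval $W_m$. Hence any two pieces that are active somewhere in $W_m$ are joined by a chain of simultaneously active pairs. For such pieces, $\|v_i-v_j\|\le N\eta_m+C\tau$ throughout $W_m$.

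By (8), these pieces satisfy $\|\dot f_j\|\le C(R_m+\eta_m+\tau)$ on $W_m$. The same bound holds for $\dot r$, which a.e. equals one of the $\dot f_j$. A piece used during a step satisfies $f_j=r$ at the start of that step. We may therefore take

$$\delta_m=Ch(R_m+\eta_m+\tau). \tag{11}$$

*Step 4: summing the switching speeds.* Suppose $i$ and $j$ are both active at each of two times $s<s'$. Let $G_j(\cdot,\theta)$ be the inverse of $F_j(\cdot,\theta)$, and consider

$$b(t)=G_i(r(s),\theta(t))-G_j(r(s),\theta(t)).$$

Then $b(s)=0$, $\dot b(s)=v_i(s)-v_j(s)$, and $\|\ddot b\|\le C$. Since $G_i$ and $G_j$ agree at $(r(s'),\theta(s'))$, we also have $\|b(s')\|\le2\|r(s')-r(s)\|/c$. Taylor's formula gives

$$\|v_i(s)-v_j(s)\|\le\frac{2\|r(s')-r(s)\|}{c\,(s'-s)}+C(s'-s). \tag{12}$$

Consider any block of $M=\lceil1/\tau\rceil$ consecutive windows, renumbered $0,\dots,M-1$. Its length is between $1$ and $2$. In each window choose a time and a pair attaining $\eta_m$. Group the windows by this pair and by the parity of $m$.

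There are at most $2N^2$ groups, and consecutive times in a group are at least $\tau$ apart. Apply (12) to these consecutive times, and bound the last term of each group by $C$. Within a group, the norms of the increments of $r$ sum to at most $2\sum_mL_m$. Using (9) and (11), we obtain

$$\sum_m\eta_m\le C+\frac C\tau\sum_mL_m\le C+C\sum_mR_m+\frac CQ\sum_m\eta_m.$$

For large $Q$ the last term is absorbed, so $\sum_m\eta_m\le C(1+\sum_mR_m)$.

*Step 5: item (ii).* Let $\bar R=\max_{0\le m\le M}R_m$. Step 4 and (11) give $\sum_m(\delta_m+\tau^2)\le C\bar R/Q+C\tau$. By (10),

$$R_m\le e^{-c_1m\tau}R_0+C\bar R/Q+C\tau,\qquad0\le m\le M.$$

Since $c_1>c'$ and $1\le M\tau\le2$, we can fix $Q$ so large that

$$\bar R\le2R_0+C\tau,\qquad R_M\le e^{-c'M\tau}R_0+C\tau.$$

Now choose $h_0$ so that $\tau=Qh$ is small enough for Step 1. Iterating over blocks proves item (ii).

*Step 6: optimality.* Take $F=-x+|\theta|$ and $\theta(t)=\frac\varepsilon2\sin(t/\sqrt\varepsilon)$ with $\varepsilon\le1$, so that $|\dot\theta|,|\ddot\theta|\le1$. The measurement $\hat\theta=\frac\varepsilon2\operatorname{sign}\dot\theta$ gives $\dot x=-x+\varepsilon/2+|\dot\theta|$. The time average of $x$ tends to $\varepsilon/2+\sqrt\varepsilon/\pi$, whereas $x^\star\le\varepsilon/2$. Thus $\limsup|r|\ge\sqrt\varepsilon/\pi$.

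For Euler, take $F=-x+\theta$ and $\theta=\sin t$. The error satisfies $E_{k+1}=(1-h)E_k+\frac{h^2}2\sin t_k+O(h^3)$. Its asymptotic amplitude is $h/(2\sqrt2)+O(h^2)$. ∎

## V. Exact Tracking for Canonical Convex Optimization Problems

Let $g_\theta$ be closed, convex, and proper. Consider the forward-backward field

$$F(x,\theta)=-x+\operatorname{prox}_{\gamma g_\theta}\big(x-\gamma\mathsf F_\theta(x)\big), \tag{13}$$

where $\mathsf F_\theta$ is $m$-strongly monotone and $\ell$-Lipschitz, and $0<\gamma<2m/\ell^2$. Consider also the proximal augmented Lagrangian field

$$F(x,\lambda,\theta)=\begin{bmatrix}-\nabla f_\theta(x)-A^\top\nabla M_{\gamma g_\theta}(Ax+\gamma\lambda)\\ \gamma\big(\nabla M_{\gamma g_\theta}(Ax+\gamma\lambda)-\lambda\big)\end{bmatrix}. \tag{14}$$

Here $\gamma>0$, $M_{\gamma g_\theta}$ is the Moreau envelope, and $A$ has full row rank. The function $f_\theta$ is strongly convex with Lipschitz gradient, uniformly in $\theta$. By [1, Sec. IV], both fields contract in Euclidean norms that do not depend on $\theta$.

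**Corollary 8 (Prediction without smoothing).** *Let $F$ be (13) or (14).*

*(i) Suppose $F$ is locally Lipschitz and the data are definable in an o-minimal structure, jointly in the variable and the parameter. Then every Filippov solution of (1) tracks the equilibrium curve at the full contraction rate.*

*(ii) Suppose $g_\theta(v)=g(v-E\theta)$ with $g$ polyhedral and $E$ a matrix. Suppose also that $\mathsf F_\theta(x)$, respectively $\nabla f_\theta(x)$, is $C^2$ in $(x,\theta)$ with bounded first and second derivatives. Then the conclusion of item (i) and both bounds of Theorem 7 hold.*

*Proof.* Gradients and proximal maps of definable functions are definable, so Theorem 3 gives item (i).

In item (ii), $\operatorname{prox}_{\gamma g}$ is piecewise affine, with symmetric linear parts between $0$ and $I$. The contraction estimates in [1] use only these properties of its Jacobian. They therefore hold when the proximal map is replaced by any one of its affine pieces. This verifies (A3). ∎

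For example, let (13) be the projected gradient field of $f_\theta$ on a fixed box. Let $S$ be the set of coordinates that the projection leaves unchanged. The prediction $v=K\dot\theta$ is

$$v_S=-\big[(\nabla^2_{xx}f)_{SS}\big]^{-1}\big(\nabla^2_{x\theta}f\,\dot\theta\big)_S,\qquad v_{S^c}=0.$$

The set $S$ is read from the current state and need not be the optimal one. Ties may be broken arbitrarily, since the proofs of Theorems 3 and 7 allow any active piece.

## VI. An Example: Failure of Forward Euler Without Noise

On $\mathbb R^3$, with indices modulo $3$ and a scalar parameter, define the components of $F$ by

$$[F(x,\theta)]_j=-x_j+\tfrac19\max\big\{\min\{8x_j,-7x_{j+1}\},\,-7x_{j+2}\big\}+\theta.$$

This field satisfies (A3) in the $\ell_\infty$ norm with $c=1/9$. It commutes with the cyclic shift $\Pi x=(x_3,x_1,x_2)$. For $\theta>0$, its equilibrium is $\frac9{16}\theta\mathbf 1$, where $\mathbf 1=(1,1,1)$.

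Let $\bar\xi=\frac12(-9,1,11)$. On an open cone $U$ around $\bar\xi$, direct evaluation gives

$$F=Jx+\theta\mathbf 1,\qquad Jx=-x+\tfrac{x_1}9(8,-7,-7),\qquad K=(9,-6,-6).$$

Take $\theta(t)=\theta_0e^t$ with $\theta_0>0$, and write the iterates of (7) as $x_k=h\theta(t_k)\Pi^k\xi_k$. As long as $\xi_k\in U$,

$$e^h\Pi\xi_{k+1}=(I+hJ)\xi_k+(10,-5,-5). \tag{15}$$

For $h\le1$, this recursion is an $\ell_\infty$ contraction. Let $\xi^h$ be its fixed point. Summing the three fixed-point equations gives

$$\frac{e^h-1+h}{h}\,(\xi^h_1+\xi^h_2+\xi^h_3)=-\tfrac23\,\xi^h_1.$$

Together with any two of the original equations, this is a linear system whose limit as $h\to0$ is nonsingular and has solution $\bar\xi$. Thus $\xi^h\to\bar\xi$.

For all small $h$, a small ball around $\xi^h$ therefore lies in $U$ and is invariant under (15). From the corresponding open set of initial states, $\|x_k\|_\infty\le6h\theta(t_k)$, and hence

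$$\|x_k-x^\star(\theta(t_k))\|_\infty\ge\big(\tfrac9{16}-6h\big)\theta(t_k)\quad\text{for all }k.$$

The tracking error diverges, although every iterate is a point of differentiability. With $\theta_0=h$, the error grows from $O(h)$ to at least $1/2$ while $|\dot\theta|,|\ddot\theta|\le1$. So Theorem 7(ii) is false for the $\ell_\infty$ norm.

## VII. Discussion

For smooth fields, the choice of norm is irrelevant to feedforward prediction. For nonsmooth fields in dimension at least three, the guarantee holds exactly for Euclidean norms. These norms certify the optimization dynamics of [1], so those dynamics can be run without smoothing under the hypotheses of Corollary 8. An $\ell_1$ or $\ell_\infty$ certificate alone does not suffice.

Several questions remain. The constants in Theorem 7 come from a compactness argument and are not explicit. Noise-free failure of forward Euler is shown here only for $\ell_\infty$, whereas Theorem 5 covers every non-Euclidean norm. We also do not know the best rate in Theorem 3(ii).

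## Appendix: Proofs and Additional Results

We use Kakutani's theorem [13]: a three-dimensional normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one. The next lemma is a consequence of its dual form, which is due to James [14] and is related to Blaschke's theorem on planar shadow boundaries.

**Lemma 9 (Vectors shortened by a common translation).** *For every non-Euclidean norm on $\mathbb R^n$ with $n\ge3$, there are a unit vector $w$ and finitely many $y_i$ such that $\|y_i+w\|<\|y_i\|$ and $\operatorname{co}\{y_i\}\supseteq\{y:\|y\|\le2\}$.*

*Proof.* For a unit vector $w$, let

$$\Omega_w=\{y:\ \|y+tw\|<\|y\|\text{ for some }t>0\}.$$

This is an open cone containing $-w$. Suppose that $\operatorname{co}\Omega_w\ne\mathbb R^n$ for every $w$. By separation, each $w$ has a linear functional $\varphi$ that is negative on $\Omega_w$. Normalize it so that $\varphi(w)=1$.

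If $\varphi(y)=0$, then $\pm y\notin\Omega_w$, so $\|y+tw\|\ge\|y\|$ for all real $t$. Hence $P=I-w\varphi$ is a norm-one projection with kernel $\mathbb Rw$.

Let $X$ be any three-dimensional subspace. For $w\in X$, the map $P$ preserves $X$. The adjoint of its restriction is a norm-one projection of $X^*$ onto the annihilator of $w$. Every plane in $X^*$ is such an annihilator. By Kakutani's theorem, $X^*$ is Euclidean, and so is $X$. The parallelogram law then holds in $\mathbb R^n$, a contradiction.

Thus some $\Omega_w$ contains a finite set with $0$ in the interior of its convex hull. By convexity of the norm, each point of this set satisfies $\|y+tw\|<\|y\|$ for all small $t>0$. Multiplying the set by a large constant completes the proof. ∎

The next lemma is a stable version of (6). Its error term does not grow with the number of switches or with the speeds of the pieces.

**Lemma 10 (Switching among nearly active pieces).** *Let the norm be Euclidean, and let $J_1,\dots,J_N$ satisfy $\mu(J_j)\le-c$ and $\|J_j\|\le\ell$. Let $\rho\in\mathbb R^n$ and $\sigma\ge0$. On $W=[a,a+\tau]$, let $g_j$ be affine, $\xi$ Lipschitz, and $r$ continuous, all with values in $\mathbb R^n$. Suppose that*

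$$\mathcal A(t):=\{j:\ \|r(t)-J_j(\xi(t)-g_j(t))\|\le\sigma\}$$

*is nonempty for every $t$, and that $\dot\xi\in\rho+\operatorname{co}\{\dot g_j:j\in\mathcal A(t)\}$ a.e. Then, for every $c_1\in(0,c)$,*

$$\max_{t\in W}\|r(t)-r(a)\|\le C(\tau\|\rho\|+\sigma),$$

$$\langle\rho,r(a+\tau)-r(a)\rangle\le-c_1\tau\|\rho\|^2+C\sigma\|\rho\|,$$

*where $C$ depends only on $n,N,c,\ell,c_1$.*

*Proof.* Write $\rho=\|\rho\|u$ with $\|u\|=1$.

*Step 1: bounded data.* We claim that every $\kappa>0$ admits $\sigma_0>0$ with the following property. Suppose there are at most $N$ pieces, $W=[0,1]$, $\|\rho\|\le1$, and $\sigma\le\sigma_0$. Suppose also that $\|\xi\|,\|g_j\|\le2N/c$ on $W$. Then

$$\max_t\|r(t)-r(0)\|\le\frac{\ell^2}c\|\rho\|+\kappa,\qquad\langle u,r(1)-r(0)\rangle\le-c\|\rho\|+\kappa. \tag{16}$$

Otherwise, take a sequence of counterexamples with $\sigma\to0$ and a fixed number of pieces. Write $\dot\xi=\rho+\sum_j\alpha_j\dot g_j$ with measurable convex weights supported on $\mathcal A(t)$.

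The functions $\xi$ and $f_j:=J_j(\xi-g_j)$ are uniformly bounded and have a common Lipschitz constant $\Lambda$. The connected set $r([s,t])$ is covered by $N$ balls of radius $\sigma+\Lambda|t-s|$. Therefore

$$\|r(t)-r(s)\|\le2N(\sigma+\Lambda|t-s|).$$

Along a subsequence, $J_j$, $\rho$, and $u$ converge, the functions $g_j$, $\xi$, and $r$ converge uniformly, and the $\alpha_j$ converge weakly-$*$ in $L^\infty$. Keep the same symbols for the limits. The limit $r$ is Lipschitz, and $\dot\xi=\rho+\sum_j\alpha_j\dot g_j$ still holds.

The inequality $\int\alpha_j\|r-f_j\|\le\sigma$ passes to the limit. Thus $r=f_j$, and hence $\dot r=\dot f_j$, a.e. on $\{\alpha_j>0\}$. Put $y_j=\dot\xi-\dot g_j$. Then $\sum_j\alpha_jy_j=\rho$, and $J_jy_j=\dot r$ whenever $\alpha_j>0$. As in (6),

$$\langle\rho,\dot r\rangle\le-c\sum_j\alpha_j\|y_j\|^2\le-c\max\{\|\rho\|^2,\ \|\dot r\|^2/\ell^2\}.$$

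It follows that $\|\dot r\|\le\ell^2\|\rho\|/c$ and $\langle u,\dot r\rangle\le-c\|\rho\|$, including when $\rho=0$. The limit thus satisfies (16) with $\kappa=0$, a contradiction.

*Step 2: reduction to bounded data.* Replace $r$ by $r-r(a)$ and $g_j$ by $g_j+J_j^{-1}r(a)$, so that $r(a)=0$. Put

$$L=\max_W\|r\|,\qquad S=L+\sigma+\tau\|\rho\|.$$

Choose $\kappa$ with $N^2\kappa\le1/2$ and $2N^2\kappa(1+\ell^2/c)\le c-c_1$, and take $\sigma_0$ from Step 1. If $\sigma\ge\sigma_0S$, both conclusions hold with $C=(1+c)/\sigma_0$. Assume from now on that $\sigma<\sigma_0S$.

For $j\in\mathcal A(t)$ we have $\|\xi(t)-g_j(t)\|\le S/c$. At time $t$, join $i$ and $j$ by an edge if $\|g_i(t)-g_j(t)\|\le2S/c$. Any two elements of $\mathcal A(t)$ are then joined. Since the $g_j$ are affine, each edge is present during an interval of times. Hence $W$ splits into at most $N^2$ subintervals on whose interiors the graph is constant.

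Fix one such interior. For each connected component $\Gamma$ of the graph, consider the set of times at which $\mathcal A(t)$ meets $\Gamma$. These sets are relatively closed and disjoint, and they cover the interior. So a single component $\Gamma$ contains all the sets $\mathcal A(t)$ there. By continuity, $\mathcal A(t)$ also meets $\Gamma$ at the endpoints.

Discard the other pieces, and subtract one fixed $g_{j_0}$ with $j_0\in\Gamma$ from $\xi$ and from the remaining $g_j$. The hypotheses are preserved, and all these functions are now bounded by $2NS/c$. Divide $\xi$, $g_j$, and $r$ by $S$, and rescale the subinterval, of length $\tau'$, to $[0,1]$. Step 1 then applies, with drift $\tau'\rho/S$ and tolerance $\sigma/S$.

Undo the scaling and sum (16) over the subintervals. This gives

$$L\le\frac{\ell^2}c\tau\|\rho\|+N^2\kappa S,\qquad\langle u,r(a+\tau)\rangle\le-c\tau\|\rho\|+N^2\kappa S.$$

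The first inequality implies $S\le2(1+\ell^2/c)\tau\|\rho\|+2\sigma$, which proves the first conclusion. Substituting this bound into the second inequality gives $\langle u,r(a+\tau)\rangle\le-c_1\tau\|\rho\|+\sigma$, which proves the second. ∎
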